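# Trace Abstraction Modulo Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith, Hsu, and Albarghouthi verify high-probability accuracy guarantees with *failure automata*. Their proof rule is sound, but it rests on the union bound and is incomplete. We extend it to a rule that is sound and relatively complete for the same programs, which may have symbolic inputs, unbounded loops, and discrete distributions of infinite support.

A proof expands sampling statements into fair tosses and runs $k$ copies of the program on a shared coin, for at most $N$ steps each, where $N$ is symbolic. An ordinary Hoare triple then shows that, on every run, few copies fail or are abandoned. No failure probabilities are needed in the labels.

We determine how many copies this takes. For every program and every $k$, the copies can be scheduled so that this count exceeds $k$ times the failure probability by at most $\log_2N+O(\log\log N)$, and the leading term is optimal. The rule with $k(N)$ copies is complete exactly when $k(N)$ is not $O(\log N)$. For fair-coin programs that always halt within $T$ steps, a fixed additive error $\varepsilon<1/2$ takes $(1+o(1))\log_2(T)/\varepsilon$ copies in the worst case.

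## 1 Introduction

Randomized algorithms for private data analysis, learning, and approximate computing may occasionally give a poor answer. Their designers therefore state *accuracy guarantees*: from every admissible input, the output violates a postcondition with probability at most $\beta$. Both the postcondition and $\beta$ usually depend on symbolic parameters, so computing probabilities for one input at a time does not establish the guarantee.

Smith et al. [2019] showed that classical software verification can do much of this work. They cover a program's traces by automata whose nodes carry a state predicate and a failure probability. Their main theorem says that such a cover proves an accuracy guarantee. The converse fails, because failure probabilities can only be added along a trace. On a program that tosses only fair coins, for example, the rule proves no bound below $1/2$ unless the program never fails (Lemma 6.1). The authors leave open how to incorporate stronger probabilistic reasoning while keeping the logical encoding simple.

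Complete rules are known, but they put probability back into the premises. The trace-based rule ProbTA [Li et al. 2022] is complete because one of its premises can be the original probabilistic claim. Expectation-based rules [McIver and Morgan 2005; Batz et al. 2021] require an inequality between expected values at each sampling statement.

In this paper we obtain completeness from non-probabilistic Hoare triples about a self-composition of the program, and we find the optimal size of that self-composition.

### 1.1 An Overview of Our Approach

**Counting Failures.** Run $k$ correlated copies of a program, each of which has the correct distribution when viewed alone. If at most $m$ copies fail on *every* joint run, then the program fails with probability at most $m/k$. The hypothesis is a safety property, so classical trace abstraction [Heizmann et al. 2009] can prove it. To handle unbounded loops, we cut each copy off after $N$ steps and treat the *horizon* $N$ as one more symbolic input.

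**Balancing the Copies.** The difficulty is to keep $k$ small. With $2^N$ copies one can enumerate all coin sequences. The random shifts of Lautemann [1983] give additive error $\varepsilon$ with $O(N/\varepsilon^2)$ copies. Both constructions move all copies in lockstep, and we show that lockstep proofs are incomplete with $O(N/\log N)$ copies.

We instead let a scheduler choose which copies move. Among slightly more than $\log_2N$ copies, there are always two groups for which the next toss matters almost equally. Giving these groups opposite coins makes the outcome almost irrelevant to the final count. This reduces the number of copies to $(1+o(1))\log_2(N)/\varepsilon$.

**Main Result.** Fix the number of copies as a function $k(N)$, and put

$$\rho=\liminf_{N\to\infty}\frac{\log_2N}{k(N)}.$$

Our rule is sound (Theorem 4.4). Whenever a specification is valid with bound $\beta$, the rule proves the bound $\beta+\rho$, with all failure labels equal to zero (Theorem 5.3). Conversely, there are programs of arbitrarily small failure probability for which it proves no bound below $\min(\rho,1/2)$, even with nonzero labels (Theorem 6.3). So the rule is complete if and only if $\rho=0$.

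**Scope.** All distributions are discrete, and $N$ counts steps after sampling statements have been expanded into fair tosses. The main result makes no termination assumption. As in Hoare logic, completeness is *relative*: labels and schedulers may be arbitrary predicates and functions. We do not give a procedure for finding them, and we report no implementation.

### 1.2 Outline and Contributions

We begin with two examples (§2) and the program model (§3). Our contributions are the following.

- **A counting rule (§4):** We extend failure-automaton proofs to coupled copies of a program and prove soundness.
- **Completeness (§5):** We construct a scheduler whose overhead is logarithmic in the horizon and independent of the program and of the number of copies.
- **Optimality (§6):** We prove a matching lower bound, including the leading constant, and show that lockstep schedulers are exponentially worse.
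- **Case studies (§7):** We prove a law of large numbers with a constant number of copies. On the noisy sum benchmark of Smith et al., our rule proves error of order $\sqrt n$, while failure automata alone cannot go below order $n\log n$.

Related work and conclusions follow (§8, §9). Proofs are in Appendix A.

## 2 Overview and Illustration

### 2.1 High-Level Overview

A *team* of $k$ copies runs in rounds. In each round a scheduler chooses a vector $x\in\{-1,0,1\}^k$, and then one fair coin $c\in\{-1,1\}$ is tossed. Copy $i$ waits if $x_i=0$. Otherwise it takes a step, using $x_ic$ as its coin.

Since $x$ is chosen before $c$, each copy sees fair coins under every scheduler. The proof never has to check that the coupling is legitimate. It only has to count failures, treating $c$ as a nondeterministic choice.

### 2.2 Illustrative Example: Loop-free Program

Smith et al. illustrate incompleteness with the specification

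$$\vdash_{3/4}\{\mathit{true}\}\ \ v\sim\mathsf{bern}(1/2);\ w\sim\mathsf{bern}(1/2)\ \ \{v\wedge w\},$$

for which their rule gives only the bound 1. Take four copies, and schedule $x=(1,1,-1,-1)$ followed by $x=(1,-1,1,-1)$. Every run ends with

$$v_1=v_2\ne v_3=v_4\qquad\text{and}\qquad w_1=w_3\ne w_2=w_4.$$

Exactly three copies fail, which proves the bound $3/4$.

### 2.3 Illustrative Example: Handling Loops

Write $\oplus$ for a fair choice. The following program starts from $z=y=0$, has an integer input $n\ge0$, and has postcondition $|z|<r$ for a parameter $r>0$.

```
walk:  while y < n do  (z,y) ← (z+1,y+1)  ⊕  (z,y) ← (z−1,y+1)
```

We maintain the invariant

$$\textstyle\sum_i z_i^2=\sum_i y_i.$$

A joint toss adds $2c\sum_ix_iz_i+\sum_ix_i^2$ to the left side and $\sum_ix_i^2$ to the right side. So the scheduler needs a nonzero $x$ with $\sum_ix_iz_i=0$.

Choose $q$ with $2^q>qn+1$. The positions of any $q$ copies have at most $qn+1$ different subset sums, so two subsets have the same sum. The difference of their indicator vectors is a suitable $x$. The scheduler continues until fewer than $q$ copies are running, and counts those as failures.

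By the invariant, at most $kn/r^2$ copies have $|z_i|\ge r$. We obtain the bound $n/r^2+(q-1)/k$. Letting $k$ grow gives Chebyshev's bound $n/r^2$ for all $n$ and $r$. The verification conditions mention neither probabilities nor expectations.

## 3 Preliminaries

### 3.1 Programs and Accuracy Properties

We use the model of Smith et al. A program $P$ is a finite control-flow automaton with an entry $\ell^{\mathsf{in}}$ and an exit $\ell^{\mathsf{ac}}$. The exit has no outgoing edges. Every other location has one outgoing assignment, one outgoing sampling statement $v\sim d$, or two outgoing assume statements with complementary guards. A *step* traverses one edge, and $\mathcal L(P)$ is the set of traces from entry to exit.

In each state, $d$ denotes a probability distribution with countable support. Examples are the Bernoulli, uniform, discrete Laplace, and discrete exponential distributions, with state-dependent parameters.

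Let $\beta$ be a nonnegative function of the read-only inputs. The specification

$$\vdash_\beta\{\varphi_{\mathsf{pre}}\}\ P\ \{\varphi_{\mathsf{post}}\}$$

is *valid* if, from every $s\in\varphi_{\mathsf{pre}}$, the probability that $P$ halts outside $\varphi_{\mathsf{post}}$ is at most $\beta(s)$. Divergence is not a failure.

### 3.2 Failure Automata

A *failure automaton* is a finite automaton over statements, with nodes $q^{\mathsf{in}}$ and $q^{\mathsf{ac}}$. It branches only on complementary assume statements, every node can reach $q^{\mathsf{ac}}$, and no edge leaves $q^{\mathsf{ac}}$. Each node $q$ carries a set of states $\lambda(q)$ and a $[0,1]$-valued function $\kappa(q)$ of the variables unaffected by sampling. We require that $\kappa(q^{\mathsf{in}})=0$ and that $\kappa(q^{\mathsf{ac}})$ depends only on inputs.

The *charge* of an edge $q\xrightarrow{st}q'$ is the value of $\kappa(q')$ after $st$ minus the value of $\kappa(q)$ before $st$. The automaton is *well-labeled* if each edge's charge $e$ is a $[0,1]$-valued function and $\vdash_e\{\lambda(q)\}\,st\,\{\lambda(q')\}$ is valid. Along an execution of an accepted trace, the charges are therefore nonnegative and sum to $\kappa(q^{\mathsf{ac}})$.

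Finitely many well-labeled automata $A_i$ *certify* $\vdash_\delta\{\varphi_{\mathsf{pre}}\}\,P\,\{\varphi_{\mathsf{post}}\}$ if

$$\mathcal L(P)\subseteq\bigcup_i\mathcal L(A_i),\qquad \varphi_{\mathsf{pre}}\subseteq\lambda_i(q_i^{\mathsf{in}}),\qquad \lambda_i(q_i^{\mathsf{ac}})\subseteq\varphi_{\mathsf{post}},\qquad \sum_i\kappa_i(q_i^{\mathsf{ac}})\le\delta\ \text{ on }\varphi_{\mathsf{pre}}.$$

**Theorem 3.1 (Smith et al. 2019).** *Every certified specification is valid.*

If all $\kappa$ are zero and all samples are fair coins, the edge conditions are ordinary Hoare triples in which each coin is a nondeterministic choice. This is classical trace abstraction.

### 3.3 Expanding Sampling Statements

A *toss* $st^+\oplus st^-$ executes one of two assignments, each with probability $1/2$. It abbreviates a fair coin followed by a conditional assignment, and we count it as one step. We regard $v\sim\mathsf{bern}(1/2)$ as a toss. A *toss program* has no other sampling statements.

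Other statements $v\sim d$ can be expanded by the interval algorithm of Han and Hoshi [1997]. In each state, fix disjoint intervals $I_a\subseteq[0,1)$, one for each outcome $a$, whose lengths are the outcome probabilities. We assume that expressions can refer to these intervals. For the four distributions above, the endpoints can be taken to be values of the cumulative distribution function, which have closed forms. The expansion uses two fresh variables:

```
(lo,len) ← (0,1)
while [lo, lo+len) lies in no I_a do
    len ← len/2   ⊕   (lo,len) ← (lo+len/2, len/2)
v ← the a with [lo, lo+len) ⊆ I_a
```

**Lemma 3.2.** *Expanding sampling statements preserves the output distribution of the original variables, and hence the validity of specifications.*

## 4 Trace Abstraction Modulo Coupling

Fix a program, a postcondition, an initial state $s$, and an integer horizon $N\ge1$. A *configuration* $C=(\ell,s',t)$ consists of a location, a state, and a step count $0\le t\le N$. The initial configuration is $C^{\mathsf{in}}=(\ell^{\mathsf{in}},s,0)$. A configuration is

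- *failed* if $\ell=\ell^{\mathsf{ac}}$ and $s'\notin\varphi_{\mathsf{post}}$;
- *running* if $\ell\ne\ell^{\mathsf{ac}}$ and $t<N$;
- *expired* if $\ell\ne\ell^{\mathsf{ac}}$ and $t=N$.

For running $C$, the operation $\mathsf{step}(C,\pm1)$ executes the next statement and increments $t$. A toss executes $st^\pm$. All other statements ignore the sign, and an unexpanded sampling statement draws a fresh sample.

**Definition 4.1 (Teams).** Let $k$ be a positive-integer-valued function of $s$ and $N$. A *scheduler* $\sigma$ is a deterministic function that returns a vector in $\{-1,0,1\}^k$. It may read $s$, $N$, the current configurations, and the history of the run. The entries for copies that are not running are forced to zero. The program $\mathsf{Team}(P,k,\sigma)$ has read-only inputs $s,N$ and the following body:

```
C[1..k] ← C_in;   x ← σ(C)
while x ≠ 0 do
    c ∼ fair coin in {−1,+1}
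    for all i with x[i] ≠ 0:  C[i] ← step(C[i], x[i]·c)
    x ← σ(C)
```

We write $\mathit{bad}$ for the number of copies that are failed or running. ∎

A team halts within $kN$ rounds. The scheduler may stop early, but it then pays for the copies it abandons. Expired copies cost nothing, because the rule considers arbitrarily large horizons.

**Theorem 4.2 (General proof rule).** *Let $m,\delta\ge0$ be functions of $s$ and $N$. The specification $\vdash_\beta\{\varphi_{\mathsf{pre}}\}\,P\,\{\varphi_{\mathsf{post}}\}$ is valid if*

$$\vdash_\delta\{s\in\varphi_{\mathsf{pre}}\wedge N\ge1\}\ \mathsf{Team}(P,k,\sigma)\ \{\mathit{bad}\le m\}\tag{Team specification}$$

*is valid and*

$$\forall s\in\varphi_{\mathsf{pre}}.\quad\liminf_{N\to\infty}\Big(\frac mk+\delta\Big)\le\beta(s).\tag{Counting bound}$$

The counting bound is a first-order statement about $m$, $k$, $\delta$, and $\beta$, and does not involve the program. We establish the team specification with automata.

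**Definition 4.3 (Counting proofs).** A *counting proof* of $\vdash_\beta\{\varphi_{\mathsf{pre}}\}\,P\,\{\varphi_{\mathsf{post}}\}$ consists of

1. a program $P'$ obtained by expanding any subset of the sampling statements of $P$ other than tosses;
2. a scheduler $\sigma$ and functions $k,m,\delta$ that satisfy the counting bound;
3. failure automata that certify the team specification for $P'$.

The proof is *probability-free* if $P'$ is a toss program, $\delta=0$, and every label $\kappa$ is zero. ∎

**Theorem 4.4 (Soundness).** *A specification that has a counting proof is valid.*

With $k=1$, $m=0$, and a scheduler that always moves its copy, the team is $P$ under a step counter. This is the setting of Smith et al. In general the copies are stored in an array, so one finite automaton can treat all inputs, horizons, and team sizes together.

## 5 Constructing Counting Proofs

### 5.1 The Balancing Scheduler

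Let $P$ be a toss program, and write $C^\pm=\mathsf{step}(C,\pm1)$. The two successors coincide unless the next statement is a toss. The scheduler is guided by a supermartingale.

**Definition 5.1 (Potentials).** A *potential* maps configurations to $[0,1]$, possibly depending on $s$ and $N$. It satisfies $V(C)=1$ for failed $C$, and $V(C)\ge\frac12(V(C^+)+V(C^-))$ for running $C$. ∎

Define

$$h(N)=\min\{h\ge1\text{ an integer}:\ 2^h\ge N(h^2+h+2)\}.$$

Then $h(N)=\log_2N+2\log_2\log_2N+O(1)$. For example, $h(10^6)=30$.

The *balancing scheduler* works as follows. Let $j$ be the number of running copies. If $j<h(N)$, it stops. Otherwise it computes $a_i=\frac12(V(C_i^+)-V(C_i^-))$ for each running copy. It returns the lexicographically first nonzero $x$ that is supported on the running copies and satisfies

$$\Big|\sum_ix_ia_i\Big|\le j\,2^{-j}.\tag{1}$$

**Theorem 5.2 (Balancing).** *For every toss program, potential $V$, and team size $k$, the balancing scheduler is well defined. Every run ends with fewer than $h(N)$ running copies and with $\sum_iV(C_i)\le kV(C^{\mathsf{in}})+1$. In particular,*

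$$\mathit{bad}\le k\,V(C^{\mathsf{in}})+h(N).$$

*A single automaton with $\kappa=0$ certifies these facts for all $s$ and $N$.*

The overhead $h(N)$ does not depend on $k$. Larger teams take more rounds, but by (1) they also balance exponentially better.

### 5.2 Theoretical Properties

**Completeness.** The probability of failing within the horizon is itself a potential. This yields the converse of Theorem 4.4.

**Theorem 5.3 (Completeness).** *Let $k(N)$ be any positive-integer-valued function with $\rho=\liminf_N\log_2(N)/k(N)<\infty$. If $\vdash_\beta\{\varphi_{\mathsf{pre}}\}\,P\,\{\varphi_{\mathsf{post}}\}$ is valid, then $\vdash_{\beta+\rho}\{\varphi_{\mathsf{pre}}\}\,P\,\{\varphi_{\mathsf{post}}\}$ has a probability-free counting proof with $k(N)$ copies and one automaton.*

*In particular, if $k(N)$ is not $O(\log N)$, then every valid specification has such a proof, with no loss in $\beta$.*

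The potential in this proof is a dyadic rational obtained by enumerating finitely many coin sequences. Suppose that states have finite encodings, and that the postcondition and the expressions of the expanded program are computable. Then the scheduler is computable and the balancing invariant is decidable, so both are definable in first-order arithmetic.

**Terminating Programs.** If a small loss is acceptable and the program terminates, the team need not grow with $N$.

**Theorem 5.4 (Teams independent of the horizon).** *Let a toss program satisfy a specification with bound $\beta$. Suppose that from each $s\in\varphi_{\mathsf{pre}}$ it halts within $T\ge1$ steps except with probability $\eta$. Then for every team size $k$, the bound $\beta+\eta+h(T)/k$ has a probability-free counting proof. Here $T$, $\eta$, and $k$ may depend on the program's inputs but not on $N$.*

For example, suppose the expected number of steps is at most $E\ge1$, and let $0<\varepsilon<1/2$. By Markov's inequality we may take $T=\lceil 2E/\varepsilon\rceil$ and $\eta=\varepsilon/2$. So $O(\varepsilon^{-1}\log(E/\varepsilon))$ copies prove the bound $\beta+\varepsilon$.

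## 6 Limits of Small Teams

The lower bounds in this section allow arbitrary labels and history-dependent schedulers. We first observe that small failure labels do not help with fair coins.

**Lemma 6.1.** *Suppose that a program samples only fair coins and that failure automata certify a specification with bound $\delta$. If $s\in\varphi_{\mathsf{pre}}$ and $\delta(s)<1/2$, then no execution from $s$ halts outside $\varphi_{\mathsf{post}}$.*

### 6.1 A Matching Lower Bound

For an integer $b\ge3$ and $n\in\{1,2,\dots\}\cup\{\infty\}$, consider the following program. Its precondition is $z=y=0$ and its postcondition is $z\le b\,y^{3/4}$.

```
escape(b,n):  while y < n ∧ z ≤ b·y^(3/4) do
                  (z,y) ← (z+1,y+1)  ⊕  (z,y) ← (z−1,y+1)
```

**Theorem 6.2.** *The program $\mathsf{escape}(b,n)$ fails with probability at most $e^{-b^2/4}$. Nevertheless, for every $k$, $N$, and scheduler, some run of the team ends with*

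$$\mathit{bad}\ \ge\ \min\Big(k,\ \big\lfloor\log_2\min(N,n)-4\log_2b\big\rfloor-12\Big).$$

In this run, the coin always favors the lowest-numbered copy that tosses. A later copy is pushed down only while an earlier one is pushed up. As a result, the number of tosses needed to reach the boundary roughly doubles from one copy to the next.

**Theorem 6.3 (Optimality).**

1. *Let $D(N)$ be the least number with the following property. For every toss program, postcondition, initial state, and $k$, some scheduler ensures $\mathit{bad}\le kp_N+D(N)$ on all runs, where $p_N$ is the probability of failing within $N$ steps. Then*
$$\log_2N-O(\log\log\log N)\ \le\ D(N)\ \le\ \log_2N+O(\log\log N).$$
2. *Let $\rho=\liminf_N\log_2(N)/k(N)\in[0,\infty]$. For each $\beta>0$ there is a valid specification with bound $\beta$ for which no counting proof with $k(N)$ copies establishes a bound below $\min(\rho,1/2)$. Hence counting proofs with $k(N)$ copies are complete if and only if $k(N)$ is not $O(\log N)$.*
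3. *Fix $0<\varepsilon<1/2$. Let $k^*(T)$ be the least constant team size that proves $\beta+\varepsilon$ for every valid bound $\beta$ of every toss program that always halts within $T$ steps. Then $k^*(T)=(1+o(1))\log_2(T)/\varepsilon$ as $T\to\infty$.*

### 6.2 Lockstep Schedulers

A scheduler is *lockstep* if, in each round, it either stops or moves every running copy.

Lautemann's argument gives such a scheduler. Choose the vectors for all $N$ rounds independently and uniformly from $\{-1,1\}^k$. For a fixed coin sequence the copies are then independent. By Hoeffding's inequality [1963], more than $kp_N+\sqrt{kN}$ of them fail with probability at most $e^{-2N}$. So some choice of vectors works for all $2^N$ coin sequences, and $O(N/\varepsilon^2)$ copies give error $\varepsilon$. For lockstep schedulers, this dependence on $N$ is nearly optimal.

**Proposition 6.4.** *Counting proofs with lockstep schedulers and $k(N)=O(N/\log N)$ copies are incomplete.*

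## 7 Case Studies

**Law of Large Numbers.** If we relax the invariant of §2.3 to an inequality, the team size can be independent of $n$ as well as $N$.

**Proposition 7.1.** *Fix integers $k\ge q\ge1$ and a real $\alpha>0$. For the program $\mathsf{walk}$ with symbolic $n\ge1$ and postcondition $|z|<\alpha n$, the bound*

$$\frac1{\alpha^2n}+\frac{2q}{\alpha^2(2^q-1)}+\frac{q-1}{k}$$

*has a probability-free counting proof with $k$ copies. Its scheduler uses only linear tests, and its invariant is a quantifier-free formula of degree two.*

Thus, for any fixed $\alpha,\beta>0$, one constant-size team proves the bound $\beta$ for all sufficiently large $n$. By Lemma 6.1, failure automata for $\mathsf{walk}$ itself prove no bound below $1/2$ when $\alpha\le1$.

**Noisy Sum.** The benchmark $\mathsf{noisySum}$ of Smith et al. loops over $n$ integer queries, adds discrete Laplace noise of scale $1/\varepsilon$ to each answer, and returns the sum. Here $\varepsilon$ is the privacy parameter. They prove that the error is at most $(n/\varepsilon)\log(n/p)$, except with probability $p$.

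**Proposition 7.2.** *Let $n\ge2$, $\varepsilon>0$, $0<p\le1/2$, and $L=\ln(2/p)$. Consider the specification that the absolute error of $\mathsf{noisySum}$ is at most $r$, except with probability $p$.*

1. *For $r=\varepsilon^{-1}\sqrt{8L\max(n,L)}$ it has a probability-free counting proof, with all parameters symbolic.*
2. *Failure automata for $\mathsf{noisySum}$ itself can certify it only if $r\ge\frac n2\big\lfloor\varepsilon^{-1}\ln\frac n{4p}\big\rfloor$.*

The inequality behind the first part is the discrete form of a bound of Chan et al. [2011]. What the proposition adds is the separation between the two proof rules.

## 8 Related Work

**Trace Abstraction.** Our rule builds directly on Smith et al. [2019], who combine trace abstraction [Heizmann et al. 2009] with the union bound logic [Barthe et al. 2016]. Their completeness result is relative to a fragment of that logic. ProbTA [Li et al. 2022] splits the traces into a safe part and a part whose violation probability must be bounded separately. Its completeness proof takes the second part to be the whole program. Structural abstraction [Li et al. 2025] obtains a numerical bound from a finite Markov decision process and refines it by non-probabilistic methods. These two works also support nondeterministic choice, which is outside our model.

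**Expectations and Martingales.** Real-valued invariants give complete rules for upper bounds [McIver and Morgan 2005; Batz et al. 2021], and they can be synthesized for some classes of programs [Wang et al. 2021]. Error credits [Aguirre et al. 2024] bring averaging over outcomes into a separation logic. Our potentials are the standard supermartingales of this literature. Theorem 5.2 converts any one of them into a non-probabilistic proof, so it does not remove the difficulty of finding one.

**Coupling Proofs.** Self-composition and couplings have been used to prove uniformity and independence [Barthe et al. 2017a], and such proofs can be synthesized [Albarghouthi and Hsu 2018]. Our teams are a $k$-fold form of probabilistic product programs, which already allow unsynchronized loops [Barthe et al. 2017b]. Choosing a good interleaving of copies is also central to hypersafety verification [Farzan and Vandikas 2019]. Sun et al. [2027] prove relative completeness for a probabilistic relational Hoare logic, using auxiliary judgments about expectations.

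Our lower bounds concern couplings built one step at a time. They do not apply to couplings that draw all samples in advance and then transform them by a global bijection.

**Derandomization and Discrepancy.** Certifying a probability with shifted copies of a computation goes back to Lautemann [1983]. Opposite coins are the antithetic variates of Monte Carlo simulation; Craiu and Meng [2005] study them for several chains. Rotor walks [Holroyd and Propp 2010] balance visits to the same state, with an error that depends on the chain. We balance copies in different states against each other.

A round of a team is a move in a balancing game [Spencer 1977], except that here the player who picks the vector wants balance. The pigeonhole bound on subset sums is classical, and making moves that preserve a linear quantity until few variables remain is familiar from Beck and Fiala [1981]. We know of no earlier form of the logarithmic bounds in Theorems 5.2 and 6.2.

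## 9 Conclusions and Future Directions

Applying failure automata to coupled copies of a program makes them relatively complete, and makes their failure labels unnecessary. The cost is an overhead of $(1+o(1))\log_2N$ bad copies, which cannot be reduced in the worst case.

The second-order term of $D(N)$ remains open. On the practical side, finding a scheduler and an invariant is a synthesis problem of the form $\exists f.\,\forall X.\,\varphi$, like the choice of axioms in Smith et al. It would be useful to learn whether templates such as the quadratic invariant of §2.3 make this search feasible.

## References

- A. Aguirre, P. G. Haselwarter, M. de Medeiros, K. H. Li, S. O. Gregersen, J. Tassarotti, and L. Birkedal. 2024. Error credits: Resourceful reasoning about error bounds for higher-order probabilistic programs. *ICFP*.
- A. Albarghouthi and J. Hsu. 2018. Constraint-based synthesis of coupling proofs. *CAV*. arXiv:1804.04052.
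- G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu, and P.-Y. Strub. 2016. A program logic for union bounds. *ICALP*.
- G. Barthe, T. Espitau, B. Grégoire, J. Hsu, and P.-Y. Strub. 2017a. Proving uniformity and independence by self-composition and coupling. *LPAR*.
- G. Barthe, B. Grégoire, J. Hsu, and P.-Y. Strub. 2017b. Coupling proofs are probabilistic product programs. *POPL*.
- K. Batz, B. L. Kaminski, J.-P. Katoen, and C. Matheja. 2021. Relatively complete verification of probabilistic programs. *POPL*.
- J. Beck and T. Fiala. 1981. "Integer-making" theorems. *Discrete Applied Mathematics* 3.
- T.-H. H. Chan, E. Shi, and D. Song. 2011. Private and continual release of statistics. *ACM TISSEC* 14.
- R. V. Craiu and X.-L. Meng. 2005. Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. *Annals of Statistics* 33.
- A. Farzan and A. Vandikas. 2019. Automated hypersafety verification. *CAV*.
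- T. S. Han and M. Hoshi. 1997. Interval algorithm for random number generation. *IEEE Transactions on Information Theory* 43.
- M. Heizmann, J. Hoenicke, and A. Podelski. 2009. Refinement of trace abstraction. *SAS*.
- W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.
- A. E. Holroyd and J. Propp. 2010. Rotor walks and Markov chains. In *Algorithmic Probability and Combinatorics*. arXiv:0904.4507.
- C. Lautemann. 1983. BPP and the polynomial hierarchy. *Information Processing Letters* 17.
- G. Li, Z. Han, and F. He. 2022. ProbTA: A sound and complete proof rule for probabilistic verification. arXiv:2203.04422.
- G. Li, J. Li, Z. Han, P. Wang, H. Fu, and F. He. 2025. Structural abstraction and refinement for probabilistic programs. *OOPSLA*.
- A. McIver and C. Morgan. 2005. *Abstraction, Refinement and Proof for Probabilistic Systems*. Springer.
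- C. Smith, J. Hsu, and A. Albarghouthi. 2019. Trace abstraction modulo probability. *POPL*. arXiv:1810.12396.
- J. Spencer. 1977. Balancing games. *Journal of Combinatorial Theory, Series B* 23.
- X. Sun, P. Kulicki, and S. Jiang. 2027. Relative completeness of probabilistic relational Hoare logic. arXiv:2612.42863.
- J. Wang, Y. Sun, H. Fu, K. Chatterjee, and A. K. Goharshady. 2021. Quantitative analysis of assertion violations in probabilistic programs. *PLDI*.

## A Omitted Proofs

### A.1 Proof of Lemma 3.2

Read the tosses as the binary digits of a uniform real $U$. Almost surely, the successive intervals $[\mathit{lo},\mathit{lo}+\mathit{len})$ contain $U$ and shrink to it. If the loop returns $a$, then $U\in I_a$. If $U$ is in the interior of $I_a$, then the loop returns $a$. So $a$ is returned with probability $|I_a|$, and these probabilities sum to 1. No original variable other than $v$ changes. ∎

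### A.2 Proofs of Theorems 4.2 and 4.4

Fix $s\in\varphi_{\mathsf{pre}}$ and $N$. Let $p(C)$ be the probability that a single copy, started in $C$ and executed until it is no longer running, ends failed. Then $p$ is 1 on failed configurations and 0 on the other non-running ones. On a running configuration, it equals its expected value after one step.

In each round, $x$ is determined before $c$ is drawn. Conditionally on the past, $x_ic$ is therefore uniform whenever $x_i\ne0$, and every moving copy takes a correctly distributed step. By linearity, a round preserves the conditional expectation of $\sum_ip(C_i)$.

There are at most $kN$ rounds, and $\sum_ip(C_i)\le\mathit{bad}$ at the end. Since $\mathit{bad}\le k$ and $m\ge0$, we get

$$k\,p(C^{\mathsf{in}})\ \le\ \mathbb E[\mathit{bad}]\ \le\ m+k\Pr[\mathit{bad}>m]\ \le\ m+k\delta.$$

Now $p(C^{\mathsf{in}})$ is the probability of failing within $N$ steps. As $N\to\infty$, it increases to the failure probability of $P$ from $s$. Dividing by $k$ and taking the lower limit proves Theorem 4.2.

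For Theorem 4.4, the team specification for $P'$ is valid by Theorem 3.1. Apply Theorem 4.2 to $P'$, and then Lemma 3.2. ∎

### A.3 Proof of Theorem 5.2

Write $h=h(N)$ and $g(j)=j2^{-j}$. The function $g$ is nonincreasing on the positive integers.

*The scheduler is well defined.* Suppose that $j\ge h$ copies are running. Since $|a_i|\le1/2$, the $2^j$ subset sums of the $a_i$ lie in an interval of length at most $j/2$. So two different subsets have sums that differ by at most

$$\frac{j}{2(2^j-1)}\le g(j).$$

The difference of their indicator vectors is a nonzero solution of (1).

*The invariant.* Let $t_i$ be the step count of copy $i$, and put

$$R=\sum_{i\text{ running}}(N-t_i),\qquad G(R)=\sum_{r=1}^{R}g\big(\max(h,\lceil r/N\rceil)\big).$$

Using $\sum_{j>h}j2^{-j}=(h+2)2^{-h}$ and the definition of $h$, we have for every $R\ge0$

$$0\le G(R)\le hN\,g(h)+N\sum_{j>h}g(j)=N2^{-h}(h^2+h+2)\le1.$$

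We claim that the following is a loop invariant:

$$\sum_iV(C_i)+G(R)\ \le\ k\,V(C^{\mathsf{in}})+1.\tag{2}$$

It holds initially because $G\le1$. Consider a round with $j\ge h$ running copies, and either value of $c$. Each moving copy satisfies

$$V\big(\mathsf{step}(C_i,x_ic)\big)=\tfrac12\big(V(C_i^+)+V(C_i^-)\big)+c\,x_ia_i\ \le\ V(C_i)+c\,x_ia_i.$$

By (1), the sum of the potentials rises by at most $g(j)$.

At least one copy moves, so $R$ falls by at least 1. Before the round we have $R\le jN$, and thus $\max(h,\lceil R/N\rceil)\le j$. Hence $G$ falls by at least $g(\max(h,\lceil R/N\rceil))\ge g(j)$. So (2) is preserved.

*At the exit.* The loop ends only when at most $h-1$ copies are running. Failed copies have potential 1, and all potentials are nonnegative. By (2),

$$\mathit{bad}\ \le\ \sum_iV(C_i)+h-1\ \le\ k\,V(C^{\mathsf{in}})+h.$$

*The automaton.* Take the control-flow automaton of the team. Since $P$ is a toss program, the update of the moving copies is one deterministic array assignment. Label the entry with the precondition. Label the loop head with the conjunction of the precondition, (2), $x=\sigma(C)$, and $0\le t_i\le N$ for all $i$. Label the remaining nodes by strongest postconditions, treating $c$ as nondeterministic. The argument above shows that each edge is a valid Hoare triple, so the automaton is well-labeled with $\kappa=0$. ∎

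### A.4 Proofs of Theorems 5.3 and 5.4

For Theorem 5.3, expand all sampling statements other than tosses. The function $p$ of §A.2 is a potential for the resulting toss program. By validity and Lemma 3.2, $p(C^{\mathsf{in}})\le\beta(s)$ for all $s\in\varphi_{\mathsf{pre}}$ and all $N$. Theorem 5.2 therefore certifies the team specification with $m=k\beta+h(N)$ and $\delta=0$. Since $h(N)/\log_2N\to1$, we have $\liminf m/k=\beta+\rho$. Finally, $\rho=0$ exactly when $k(N)$ is not $O(\log N)$.

For Theorem 5.4, if $N<T$, stop at once and take $m=k$. If $N\ge T$, use the balancing scheduler for horizon $T$. As its potential $V$, take the probability of ending failed *or expired* at horizon $T$. Then $V(C^{\mathsf{in}})\le\beta+\eta$.

A copy that is running for horizon $T$ is also running for horizon $N$, so the scheduler's moves are allowed. At the end, a copy that is bad for horizon $N$ either has $V=1$ or is running for horizon $T$. Theorem 5.2 gives $\mathit{bad}\le k(\beta+\eta)+h(T)$, and we take this as $m$. The labels of §A.3, with a case distinction on $N<T$, certify the team specification. ∎

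### A.5 Proof of Lemma 6.1

Suppose that an execution from $s$ halts outside $\varphi_{\mathsf{post}}$. Some automaton accepts its trace. The execution starts in $\lambda(q^{\mathsf{in}})$ and ends outside $\lambda(q^{\mathsf{ac}})$. So one of its steps goes from a state in the current label to a state outside the next label.

That step has conditional probability at least $1/2$, so its charge is at least $1/2$. All charges are nonnegative, and they sum to $\kappa(q^{\mathsf{ac}})\le\delta(s)$. Hence $\delta(s)\ge1/2$. ∎

### A.6 Proof of Theorem 6.2

*The failure probability.* By Hoeffding's inequality, a sum of $y$ independent fair signs exceeds $u\ge0$ with probability at most $e^{-u^2/(2y)}$. So the failure probability is at most

$$\sum_{y\ge1}e^{-b^2\sqrt y/2}\ \le\ e^{-b^2/4}\int_0^\infty e^{-b^2\sqrt y/4}\,dy\ =\ \frac{32}{b^4}\,e^{-b^2/4}\ \le\ e^{-b^2/4}.$$

*The run.* Let $j$ be the claimed lower bound. We may assume $j\ge1$, and then $\min(N,n)\ge2^{12}b^42^j$.

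The *leader* of a round is the least $i\le j$ such that $x_i\ne0$ and copy $i$ is about to toss. If there is a leader, choose $c$ so that its position increases. Otherwise choose $c=1$. This defines a finite run. Let $U_i$ be the number of rounds led by copy $i$, and put $W_i=U_1+\dots+U_i$ and $W_0=0$.

*A recurrence.* Copy $i\le j$ tosses only in rounds whose leader is at most $i$. So it makes at most $W_i$ tosses, and at most $W_{i-1}$ of them decrease its position.

Suppose $U_i\ge1$, and consider the moment before the last round that copy $i$ leads. Its position is at least $U_i-1-W_{i-1}$. Its last step passed the loop guard, so its position is also at most $bW_i^{3/4}$. Writing $f(w)=w-1-bw^{3/4}$, we obtain

$$f(W_i)\le2W_{i-1}.\tag{3}$$

This also holds when $U_i=0$, since then $W_i=W_{i-1}$.

*Solving the recurrence.* Put $K=(6b)^4$ and $M_i=K(2^i-2^{3i/4})$. We show by induction that $W_i\le M_i$. Both sides vanish for $i=0$. For $i\ge1$,

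$$M_i-2M_{i-1}=K2^{3i/4}(2^{1/4}-1),\qquad bM_i^{3/4}\le bK^{3/4}2^{3i/4}=\tfrac16K2^{3i/4}.$$

Since $2^{1/4}-1-\frac16>0.02$ and $K\ge1296$, it follows that $f(M_i)>2M_{i-1}$.

Also $M_i\ge M_1>0.3K>b^4$, and $f$ is increasing on $[b^4,\infty)$. If $W_i>M_i$, then $f(W_i)>2M_{i-1}\ge2W_{i-1}$, which contradicts (3).

*Conclusion.* Each of the first $j$ copies makes at most $K2^j$ tosses. It therefore takes at most

$$2K2^j+1<2^{12}b^42^j\le\min(N,n)$$

steps. So it neither expires nor reaches $y=n$. At the end it is either running or has halted with $z>by^{3/4}$. All $j$ copies are bad. ∎

### A.7 Proof of Theorem 6.3

(1) Theorem 5.2, with the potential $p$ of §A.2, gives $D(N)\le h(N)$. For the lower bound, take $\mathsf{escape}(b,\infty)$ with $k=\lfloor\log_2N\rfloor$ and $b=\lceil3+2\sqrt{\ln k}\,\rceil$. Then $kp_N\le ke^{-b^2/4}\le1$ and $\log_2b=O(\log\log\log N)$. Apply Theorem 6.2.

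For the other two parts, consider any counting proof for $\mathsf{escape}(b,n)$, and put

$$j_N=\lfloor\log_2\min(N,n)-4\log_2b\rfloor-12.$$

The team samples only its shared fair coin. By Lemma 6.1, for each $N$ either $\delta\ge1/2$ or every run ends with $\mathit{bad}\le m$. In the second case, Theorem 6.2 gives $m\ge\min(k,j_N)$. In both cases,

$$\frac mk+\delta\ \ge\ \min\Big(\frac12,\frac{j_N}k\Big).\tag{4}$$

(2) Take $n=\infty$ and a fixed $b$ with $e^{-b^2/4}\le\beta$. Then $j_N/\log_2N\to1$, so by (4) the proved bound is at least $\min(1/2,\rho)$. If $\rho>0$, choosing $\beta<\min(1/2,\rho)$ shows incompleteness. If $\rho=0$, Theorem 5.3 gives completeness.

(3) Theorem 5.4 with $\eta=0$ gives $k^*(T)\le\lceil h(T)/\varepsilon\rceil$. For the lower bound, take $n=\lfloor(T-1)/2\rfloor$, $b=\lceil\log_2T\rceil$, and $\beta=e^{-b^2/4}=o(1)$. The program halts within $2n+1\le T$ steps. For all $N\ge n$, the number $j_N$ has the same value $j=(1-o(1))\log_2T$.

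For large $T$ we have $\beta+\varepsilon<1/2$. By (4), a proof of this bound needs $k\ge j/(\beta+\varepsilon)=(1-o(1))\log_2(T)/\varepsilon$. ∎

### A.8 Proof of Proposition 6.4

For an integer $b\ge1$, take the following program, with precondition $z=y=0$ and postcondition $\mathit{false}$:

```
while z < b + 2·log₂(y+1) do  (z,y) ← (z+1,y+1)  ⊕  (z,y) ← (0,y+1)
```

Halting after $y$ tosses requires a final streak of at least $b+2\log_2(y+1)$ positive coins. So the failure probability is at most $\sum_{y\ge1}2^{-b}(y+1)^{-2}\le2^{-b}$.

Fix a lockstep scheduler. Put $B=\lceil b+2\log_2(N+1)\rceil$ and $j=\min(k,\lfloor N/(2B+1)\rfloor)$. In every round, give the sign $+1$ to the lowest-numbered running copy.

If the scheduler stops after fewer than $j(2B+1)$ rounds, then no copy has expired, and all $k$ copies are bad. Otherwise, a copy that is favored for $2B+1$ consecutive rounds halts. By induction, each copy $i\le j$ has then failed by round $i(2B+1)\le N$. In both cases $\mathit{bad}\ge j$.

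If $k(N)=O(N/\log N)$, then $\liminf_N j/k$ is at least a positive constant that does not depend on $b$. As in (4), every proved bound is at least the minimum of that constant and $1/2$. For large $b$ this exceeds $2^{-b}$. ∎

### A.9 Proof of Proposition 7.1

Put $\gamma=qn/(2^q-1)$. The scheduler acts as follows.

- If some running copy is at the loop guard, move the first such copy alone.
- Otherwise, if at least $q$ copies are running, choose a nonzero $x$ supported on the first $q$ of them with $|\sum_ix_iz_i|\le\gamma$.
- Otherwise, stop.

The invariant says that $|z_i|\le y_i\le n$ for all $i$, that $y_i<n$ whenever copy $i$ is at the toss, and that

$$\textstyle\sum_iz_i^2\le(1+2\gamma)\sum_iy_i.$$

It holds initially. In the second case the vector $x$ exists, because the $2^q$ subset sums lie in an interval of length at most $qn$. If $e\ge1$ copies toss, then $\sum_iy_i$ rises by $e$, and $\sum_iz_i^2$ rises by at most $2\gamma+e\le(1+2\gamma)e$. So the invariant is preserved.

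At the end, at most $(1+2\gamma)kn/(\alpha n)^2$ copies have failed, and at most $q-1$ are running. Take $m$ to be the sum of these two quantities. Then $m/k$ is the stated bound. For fixed $k$ and $q$, the scheduler's tests are linear and the invariant has degree two. ∎

### A.10 Proof of Proposition 7.2

The error is a sum of $n$ independent integer variables $X$ with $\Pr[X=a]\propto e^{-\varepsilon|a|}$.

(1) For $0\le\theta\le\varepsilon/\sqrt2$, summing the geometric series gives

$$\mathbb E\,e^{\theta X}=\Big(1-\frac{\sinh^2(\theta/2)}{\sinh^2(\varepsilon/2)}\Big)^{-1}\le\Big(1-\frac{\theta^2}{\varepsilon^2}\Big)^{-1}\le e^{2\theta^2/\varepsilon^2}.$$

The first inequality holds because $\sinh(u)/u$ is increasing. By symmetry and Markov's inequality, the absolute error exceeds $r$ with probability at most $2\exp(-\theta r+2n\theta^2/\varepsilon^2)$.

Take $\theta=\varepsilon\sqrt{L/(2\max(n,L))}$. Then $\theta r=2L$ and $2n\theta^2/\varepsilon^2\le L$, so this probability is at most $2e^{-L}=p$. The specification is valid, and Theorem 5.3 with $k(N)=N$ supplies the proof.

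(2) Fix an input. All executions follow the same trace, and some automaton accepts it. The labels $\kappa$ do not depend on sampled values, so the charges along this trace are fixed numbers with sum at most $p$. Hence every charge is at most $1/2$, and at least $n/2$ of the $n$ sampling edges have charge at most $2p/n$.

We build an execution that stays inside the labels $\lambda$. Deterministic steps stay inside because their charges are below 1. For each integer $a\ge0$,

$$\Pr[X\ge a]=\frac{e^{-\varepsilon a}}{1+e^{-\varepsilon}}>\tfrac12e^{-\varepsilon a}.$$

So at a sampling edge with charge at most $\frac12e^{-\varepsilon a}$, some outcome $X\ge a$ stays inside the next label.

Use $a=\lfloor\varepsilon^{-1}\ln\frac n{4p}\rfloor\ge0$ at the edges with charge at most $2p/n$, and $a=0$ at the others. The resulting execution ends in $\lambda(q^{\mathsf{ac}})\subseteq\varphi_{\mathsf{post}}$ with error at least $\frac n2\lfloor\varepsilon^{-1}\ln\frac n{4p}\rfloor$. Therefore $r$ is at least this large. ∎
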